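# SHARP EFFICIENCY LIMITS FOR EXPECTED IMPROVEMENT CRITERIA THAT CONSULT ONLY THE LEADING ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Complete expected improvement (CEI) learns the optimal allocation in ranking and selection once it is combined with a test on all the sample counts. We determine what can be achieved without such global information. We consider $M\geq3$ independent normal alternatives with distinct values and known variances, and every deterministic rule that scores an alternative using only its own observations and those of the $w$ current leaders. For $w<M$, no such rule is rate-optimal. For $w=1$, the information used by CEI, we find the exact fraction of the optimal static exponent that can be guaranteed almost surely. It lies between $1/(M-1)$ and $4/(M-1)$. For $2\leq w<M$ and worst-case variances, the fraction is $1/2+\Theta((M-w)^{-1/4})$. Under a common variance, we find its exact limit as $M\to\infty$ for every $w$.

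## 1 INTRODUCTION

In ranking and selection (R&S), a simulation budget is divided among finitely many alternatives in order to find the best one. Glynn and Juneja (2004) identified the static allocation with the largest error exponent, and a sequential procedure is called rate-optimal if its sampling proportions converge to that allocation. For normal output, the same exponent governs the posterior probability of error (Qin, Klabjan, and Russo 2017, Russo 2020). It need not govern the frequentist error of an adaptive procedure (Wu and Zhou 2018, Li and Wan 2026), and we make no claims about that error.

Methods of the expected improvement (EI) type give each alternative a score and simulate the one with the highest score. Classic EI (Jones, Schonlau, and Welch 1998) and complete EI, or CEI (Salemi, Nelson, and Staum 2014), compare an alternative with the current leader. The knowledge gradient, or KG (Frazier, Powell, and Dayanik 2008), also consults the runner-up. Ryzhov (2016) computed the limiting allocations of three EI-type methods, and none was optimal.

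Chen and Ryzhov (2017, 2019) obtained rate-optimality with a modified procedure, mCEI, in which a test involving every sample count decides when to simulate the leader. Peng and Fu (2017) use an adjustment computed from all the alternatives, and Qin and You (2023) randomize between the leader and a challenger. These results leave open whether a better formula for the score could do the same job, or nearly so.

We show that it cannot, and we measure the loss. Let a score be any function of the observations of one alternative and of the $w$ leaders, with no randomization and no access to the iteration number. With $M\geq3$ normal alternatives, distinct values and known variances, the best almost sure guarantee on the fraction of the optimal exponent is as follows.

| Leaders consulted | Worst-case variances | Common variance |
|---|---|---|
| $w=1$ (EI, CEI) | $1/(M-1)$ | $4/(1+\sqrt{M-1})^2$ |
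| $w=2$ (KG) | $1/2+\Theta(M^{-1/4})$ | tends to $\kappa_2\approx0.777$ as $M\to\infty$ |
| $2\leq w<M$ | $1/2+\Theta((M-w)^{-1/4})$ | tends to $\kappa_w$ as $M\to\infty$ |

The constants $\kappa_w$ are defined by an explicit inequality and satisfy $1-\kappa_w\sim1/(2\sqrt w)$. Thus the test in mCEI is worth a factor of order $M$ over any criterion built from the ingredients of CEI alone. Consulting a second leader recovers the fraction $1/2$, which Russo (2020) established for untuned top-two sampling. Under worst-case variances, further leaders add almost nothing until nearly every alternative is consulted.

The closest impossibility result is due to Gore and Kalyanakrishnan (2026). They show that indices depending only on an arm's own history, and updated only when it is pulled, cannot achieve optimal cumulative regret. Their proof replays one instance inside another, and our Lemma 1 begins with a coupling of the same kind. Related ideas are the independence of irrelevant options in Nie et al. (2018) and the boundary-crossing description of sample counts in Li, Fan, and Hong (2025). Here the scores are linked through the leaders, the objective is selection, and the bounds are matched by explicit rules.

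## 2 PRELIMINARIES

There are $M\geq3$ alternatives. Alternative $x$ produces independent $\mathcal N(\mu_x,\lambda_x^2)$ observations, where $\lambda_x>0$ is known. An *instance* is a vector $\mu$ with distinct entries. After $n$ replications, $x$ has sample count $N_x^n$, sample mean $\theta_x^n$, standard error $\sigma_x^n=\lambda_x/\sqrt{N_x^n}$ and proportion $\alpha_x^n=N_x^n/n$.

Unless stated otherwise, we number the alternatives in decreasing order of value. Let $d_x=(\mu_1-\mu_x)^2$. The exponent of a positive allocation $\alpha$ (Glynn and Juneja 2004) and its *efficiency* are

$$\Gamma^\alpha=\min_{x\neq1}\frac{d_x}{2(\lambda_1^2/\alpha_1+\lambda_x^2/\alpha_x)},\qquad \mathrm{eff}(\alpha)=\frac{\Gamma^\alpha}{\max_{\alpha'}\Gamma^{\alpha'}}.$$

These formulas make sense for any problem with at least two alternatives and positive $d_x$, tied or not. Efficiency is unchanged if all the $d_x$, or all the $\lambda_x$, are multiplied by a constant.

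We describe an allocation by its *ratios* $r_x=\alpha_x/\alpha_1$, whose sum (including $r_1=1$) is $R$. The *level* $\ell_x$ of $x\neq1$ is defined by either of the equivalent relations

$$\ell_x=\frac{\lambda_1^2d_x}{\lambda_1^2+\lambda_x^2/r_x},\qquad r_x=\frac{\lambda_x^2}{\lambda_1^2}\cdot\frac{\ell_x}{d_x-\ell_x}.\tag{1}$$

Let $\ell=\min_{x\neq1}\ell_x$, and define

$$F(a)=\frac{\lambda_1^2}{a}+\sum_{x\neq1}\frac{\lambda_x^2}{d_x-a},\qquad C=\min_{0<a<\min_{x\neq 1}d_x}F(a).$$

Then $2\Gamma^\alpha=\ell/(\lambda_1^2R)$. By (1), $\lambda_1^2R\geq\ell F(\ell)$, with equality exactly when all levels coincide. Hence $\max_\alpha2\Gamma^\alpha=1/C$, and

$$\mathrm{eff}(\alpha)=\frac{\ell C}{\lambda_1^2R}\leq\frac{C}{F(\ell)}.\tag{2}$$

Such one-dimensional reductions are standard (Garivier and Kaufmann 2016). An optimal allocation has a common level $a$ with $F'(a)=0$, which gives the balance condition

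$$\frac1{\lambda_1^2}=\sum_{x\neq1}\frac{r_x^2}{\lambda_x^2}.\tag{3}$$

If every $d_x=1$, then $C=\big(\lambda_1+(\sum_{x\neq1}\lambda_x^2)^{1/2}\big)^2$. Finally, (1)-(2) show that any allocation with efficiency at least $e>0$ satisfies

$$\frac{e\lambda_x^2}{Cd_x}\leq r_x\leq\frac{Cd_x}{e\lambda_1^2},\qquad x\neq1.\tag{4}$$

## 3 INDEX RULES AND MAIN RESULTS

Section 3.1 defines the class of rules and reduces its analysis to a deterministic problem. Section 3.2 states the main results, and Section 3.3 proves them. Section 3.4 gives a simple variant of CEI that comes close to the bounds.

### 3.1 Index Rules

The *record* $H_x^n$ consists of the label $x$ and the list of its first $N_x^n$ observations, without time stamps. Let $(1),(2),\ldots$ be the alternatives in decreasing order of $\theta^n_x$. An *index rule of order $w$* samples each alternative once, and afterwards samples a maximizer of

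$$v_x^n=v\big(H_x^n;\,H_{(1)}^n,\ldots,H_{(w)}^n\big).$$

All ties are broken in favor of the smallest label. The function $v$ is any measurable function, and may depend on $M$ and on the whole vector $\lambda$. We do not assume that the proportions $\alpha^n$ converge.

For example, let $\Psi(s,\Delta)=sf(-\Delta/s)$, where $f(z)=z\Phi(z)+\phi(z)$ and $\Phi,\phi$ are the standard normal distribution function and density. The CEI score of $x\neq(1)$ is

$$v_x^n=\Psi\Big(\sqrt{(\sigma_x^n)^2+(\sigma_{(1)}^n)^2},\ \theta_{(1)}^n-\theta_x^n\Big).\tag{5}$$

EI and CEI have order 1, KG has order 2, and mCEI can be written as a rule of order $M$.

A rule *guarantees* $e$ if $\liminf_n\mathrm{eff}(\alpha^n)\geq e$ almost surely on every instance. Let $E_w(\lambda)$ be the supremum of the guarantees of rules of order $w$. This quantity is nondecreasing in $w$, and the rate-optimality of mCEI gives $E_M(\lambda)=1$.

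We call the top $w$ alternatives *leaders* and the others *followers*. Our first lemma shows that a guarantee can always be met by ratios in which no alternative reacts to the value, or even the presence, of another follower.

**Lemma 1** Suppose that a rule of order $w<M$ guarantees $e>0$. Choose any $w$ alternatives as leaders and relabel them $1,\ldots,w$. Fix $0<d_2\leq\cdots\leq d_w$ and a nonempty finite set $T\subset[d_w,\infty)$, or $T\subset(0,\infty)$ if $w=1$. Then there are positive numbers

$$r_1=1,\ r_2,\ldots,r_w,\qquad r_x(d)\quad(x>w,\ d\in T)$$

with the following property. Take any set $S$ of followers (nonempty if $w=1$) and any $d_x\in T$ for $x\in S$. In the problem consisting only of the leaders and $S$, the ratios $r_1,\ldots,r_w,(r_x(d_x))_{x\in S}$ have efficiency at least $e$.

*Proof.* We first treat distinct values with all followers present. Fix $\mu_1>\cdots>\mu_w$, and give each follower a finite menu of values below $\mu_w$, with disjoint menus for different followers. This defines finitely many instances. Couple them by using the same noise $\xi_{x,m}\sim\mathcal N(0,\lambda_x^2)$ for the $m$th observation of $x$.

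For any $\varepsilon>0$, with positive probability all running averages of all the noise sequences lie in $[-\varepsilon,\varepsilon]$. Indeed, by the strong law there is a constant $b$ such that, with positive probability, the $m$th partial sum of a sequence is at most $b+\varepsilon m/2$ in absolute value for all $m$. It suffices that the first $\lceil2b/\varepsilon\rceil$ terms lie in $[-\varepsilon/2,\varepsilon/2]$ and that the remaining sequence has this property.

For small $\varepsilon$, on this event, the leaders are $1,\ldots,w$ in that order, at all times $n\geq M$ and in all the instances. Fix a sample path in the event on which the guarantee also holds for all the instances. By (4), alternative 1 is sampled infinitely often.

On this path, the scores of the leaders depend only on the vector $L$ of their counts. So whenever a leader is sampled, $L$ determines which one. It follows that $L$ runs through the same sequence $L^0,L^1,\ldots$ in every instance. Let $n_i$ be the time, which depends on the instance, at which a leader is chosen in state $L^i$.

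While $L=L^i$, the score of a follower $x$ depends only on $\mu_x$ and its own count. It can be sampled only if it beats the best-scoring leader, ties being resolved by label. A leader is sampled only when no follower does so. Therefore $N_x^{n_i}$ is the smallest count $m\geq N_x^{n_{i-1}}$ (with $m\geq1$ for $i=0$) at which $x$ fails to beat that leader. By induction, $N_x^{n_i}$ depends on the instance only through $\mu_x$.

By (4), the finitely many sequences $N_x^{n_i}/N_1^{n_i}$ have positive finite limits along a common subsequence. These limits have efficiency at least $e$ in every one of the instances.

We now allow ties and absent followers. For $j=1,2,\ldots$, apply the above to distinct, correctly ordered squared gaps that converge to the prescribed ones as $j\to\infty$. Add to each follower's menu one more squared gap, which tends to infinity. Given $S$ and $(d_x)_{x\in S}$, assign this extra gap to the followers outside $S$, and let $C^j$ be the resulting value of $C$. Evaluating $F$ at the minimizer for the smaller problem shows that $\limsup_jC^j$ is at most the value of $C$ for that problem.

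When $S$ contains all followers, this bound and (4) give a subsequence along which all ratios attached to finite gaps have positive finite limits. For general $S$, deleting the followers outside $S$ cannot decrease $\ell$ or increase $R$. Passing to the limit in (2) completes the proof. □

Conversely, continuous ratios of this form can be learned.

**Lemma 2** Let $r_x(\mu)>0$ be continuous on the set of instances, and depend only on $x$, $\mu_x$, and the labels and values of the $w$ best alternatives. Then $v_x^n=r_x(\theta^n)/N_x^n$ defines a rule of order $w$ under which $N_x^n/N_y^n\to r_x(\mu)/r_y(\mu)$ almost surely.

*Proof.* Almost surely, no running mean of one alternative equals the value or a running mean of another. Hence $\theta^n$ and its limit have distinct entries, and $r(\theta^n)$ has a positive limit. So $v_x^n\to0$ if $N_x^n\to\infty$, and otherwise $v_x^n$ has a positive limit. This forces every count to diverge, and thus $\theta^n\to\mu$.

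The quotient $N_x^n/N_y^n$ rises only when $x$ is sampled, which requires it to be at most $r_x(\mu)/r_y(\mu)+o(1)$. It falls only when $y$ is sampled, which requires it to be at least $r_x(\mu)/r_y(\mu)-o(1)$. Both events occur infinitely often, and each changes the quotient by a factor $1+o(1)$. Convergence follows. □

### 3.2 Main Results

**Theorem 1** (Necessity of global information.) For every $\lambda$ and every $w<M$, we have $E_w(\lambda)<1$.

**Theorem 2** (One leader.) For every $\lambda$,

$$E_1(\lambda)=\min_bB_b,\qquad B_b=\max_\alpha\min_{x\neq b}\frac{(\lambda_b+\lambda_x)^2}{\lambda_b^2/\alpha_b+\lambda_x^2/\alpha_x}.$$

In particular, $E_1(\lambda)\leq4/(M-1)$ and $\inf_\lambda E_1(\lambda)=1/(M-1)$. Under a common variance, $E_1(\lambda)=4/(1+\sqrt{M-1})^2$.

**Theorem 3** (Several leaders, worst-case variances.) Let $2\leq w<M$ and $K=M-w$. Then

$$\frac12+\frac{(K+1)^{-1/4}}{25}\leq\inf_\lambda E_w(\lambda)\leq\frac12+K^{-1/4}.$$

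The last result needs more notation. For $w\geq2$, let $k=w-1$ and

$$V_k(a)=\frac1a+\frac k{1-a},\qquad Q(z)=\min_{0<a<1}\Big\{V_k(a)+\frac z{1-az}\Big\}.$$

Then $Q(0)=(1+\sqrt k)^2$ and $Q(1)=(1+\sqrt w)^2$. For $e\in(0,1)$, let $c(e)$ be the smaller root in $(0,1)$ of $eV_k(c)=Q(0)$. Consider the condition

$$Q(z)\geq\big(e+(1-e)z\big)\Big(\frac{c(e)Q(0)}{1-e}+z\Big)\qquad\text{for all }z\in[0,1].\tag{6}$$

The right side is continuous and increasing in $e$, and diverges as $e\to1$. Let $\kappa_w$ be the largest $e$ satisfying (6). Numerically, $\kappa_2\approx0.777$; no proof uses this value.

**Theorem 4** (Several leaders, common variance.) Fix $w\geq2$ and suppose that all variances are equal. Then $E_w(\lambda)\geq\kappa_w$ for every $M>w$, and $E_w(\lambda)\to\kappa_w$ as $M\to\infty$. Moreover,

$$1-\frac1{2+2\sqrt{w-1}}\leq\kappa_w\leq1-\frac1{2+2\sqrt w}.\tag{7}$$

### 3.3 Proofs

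*Proof of Theorem 1.* It suffices to take $w=M-1\geq2$. Suppose that guarantees arbitrarily close to 1 are possible, and apply Lemma 1 with all squared gaps equal to 1. By (4), we can pass to limiting positive ratios that are optimal both with and without alternative $M$. Then (3) holds both with and without the term $r_M^2/\lambda_M^2>0$, a contradiction. □

*Proof of Theorem 2.* When $b$ is the best alternative, use the allocation $\alpha$ attaining $B_b$. Then

$$\Gamma^\alpha\geq B_b\min_{x\neq b}\frac{(\mu_b-\mu_x)^2}{2(\lambda_b+\lambda_x)^2}\geq B_b\max_{\alpha'}\Gamma^{\alpha'},$$

because each term in the minimum is the optimal exponent for the pair $\{b,x\}$ alone. Lemma 2 gives $E_1(\lambda)\geq\min_bB_b$.

For the converse, suppose that $e>0$ is guaranteed. Fix $b$, relabel it as 1, and fix $\varepsilon\in(0,1)$. Apply Lemma 1 with $T=\{D,D^2,\ldots,D^J\}$, where $D>1$. In the problem $\{1,x\}$ we have $Cd_x=(\lambda_1+\lambda_x)^2$. So (4) confines every $r_x(D^j)$ to a compact subset of $(0,\infty)$ that does not depend on $D$ or $J$. For large $J$, the pigeonhole principle gives $j<j'$ such that

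$$r_y(D^{j'})\geq(1-\varepsilon)\,r_y(D^j)\qquad\text{for all }y\neq1.$$

Let $\alpha$ be the allocation with ratios $r_y(D^j)$. For any $x\neq1$, consider the problem with $d_x=D^j$ and $d_y=D^{j'}$ for all other followers. Evaluating $F$ at $d_x\lambda_1/(\lambda_1+\lambda_x)$ shows that, for large $D$,

$$Cd_x\leq(\lambda_1+\lambda_x)^2+\sum_y\frac{\lambda_y^2}{D-1}\leq(1+\varepsilon)(\lambda_1+\lambda_x)^2.$$

In this problem $\ell\leq\ell_x$ and $R\geq(1-\varepsilon)/\alpha_1$, so (2) yields

$$e\leq\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{(\lambda_1+\lambda_x)^2}{\lambda_1^2/\alpha_1+\lambda_x^2/\alpha_x}.$$

The same $\alpha$ serves for every $x$. Letting $\varepsilon\to0$ gives $e\leq B_b$.

It remains to evaluate the formula. Averaging the optimal allocations of the $M-1$ pairs $\{b,x\}$ gives $B_b\geq1/(M-1)$. Every allocation has $\alpha_x\leq1/(M-1)$ for some $x\neq b$, so $B_b\leq\max_{x\neq b}(1+\lambda_b/\lambda_x)^2/(M-1)$. This is at most $4/(M-1)$ when $b$ has the smallest variance, and it tends to $1/(M-1)$ as $\lambda_b\to0$. With unit variances, $B_b=4/C$, where $C=(1+\sqrt{M-1})^2$ is computed with all $d_x=1$. □

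*Proof of Theorem 3.* **Upper bound.** Let $\tau=K^{-1/4}$. Take $\lambda_1=1$, $\lambda_2=\cdots=\lambda_w=\varepsilon$, and $\lambda_x=\tau$ for $x>w$. Suppose that $e>0$ is guaranteed, and apply Lemma 1 with all squared gaps equal to 1. Let $c$ be the smallest level of a follower.

Keep this follower and $p-1$ others. Then $\ell\leq c$, $R\geq1+p\tau^2c/(1-c)$, and $C\leq(1+\tau\sqrt p+\varepsilon\sqrt w)^2$. Apply (2) with $p=1$ and with $p=K$, and multiply the second inequality by $\tau^2$. With $A=(1+\tau+\varepsilon\sqrt w)^2$, we obtain

$$e\Big(\frac1c+\frac{\tau^2}{1-c}\Big)\leq A,\qquad e\Big(\frac{\tau^2}c+\frac1{1-c}\Big)\leq A.$$

Adding these gives $4e(1+\tau^2)\leq2A$. As $\varepsilon\to0$, the bound on $e$ tends to $1/2+\tau/(1+\tau^2)$.

**Lower bound.** Let $\delta=(K+1)^{-1/4}$, $\eta=\delta/25$, $e=1/2+\eta$ and $q=e/(1-e)$. Since $\eta\leq0.04$,

$$q\leq1+5\eta,\qquad q^2\leq1+10\eta,\qquad q-1/q\leq9\eta.$$

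Given an instance, normalize $\lambda_1=d_2=1$, and write $z_x=1/d_x\leq1$ and $m_x=\lambda_x^2z_x$. Let $\chi$ be a continuous function with values in $[0,1]$, equal to 0 for $z\leq1-10\eta$ and to 1 for $z\geq1-9\eta$.

Divide the suboptimal alternatives into $K+1$ groups: the set $\{2,\ldots,w\}$, and each follower by itself. For a group $G$, let $h_G=\sum_{x\in G}m_x\chi(z_x)$. Give all its members level $e$ if $h_G\leq\delta^2$ and level $1-e$ if $h_G\geq2\delta^2$, interpolating linearly in between. The resulting ratios satisfy the assumptions of Lemma 2. By (2), it suffices to show that $eR/\ell\leq F(a)$ for every $a\in(0,1)$.

By (1),

$$\frac{er_x}{\ell}=m_x\cdot\frac{e\ell_x}{\ell(1-\ell_xz_x)}.$$

If $\ell_x=1-e$, then $\ell=\ell_x$ and the factor multiplying $m_x$ is at most 1. In every case this factor is at most $qe/(1-ez_x)\leq q^2$. Also, $qe/(1-ez_x)\leq1$ when $z_x\leq1-9\eta$, because $q\leq1/q+9\eta$.

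Let $m'$ be the sum of $m_x$ over those $x$ with $\ell_x>1-e$ and $z_x>1-9\eta$, and let $h=\sum_Gh_G$. Such alternatives have $\chi(z_x)=1$ and belong to groups with $h_G<2\delta^2$. Therefore

$$\frac{eR}\ell\leq\frac e\ell+\sum_{x\neq1}m_x+10\eta m',\qquad m'\leq\min\{h,\,2/\delta^2\}.$$

On the other hand, with $u=1/a-1>0$,

$$F(a)=1+u+\sum_{x\neq1}m_x+\sum_{x\neq1}\frac{m_xz_x}{u+1-z_x}\geq1+\sum_{x\neq1}m_x+u+\frac{0.6h}{u+10\eta}.$$

So it is enough to prove that

$$u+\frac{0.6h}{u+10\eta}\geq\frac e\ell-1+10\eta m'.\tag{8}$$

If $h\leq\delta^2$, then $\ell=e$ and the right side of (8) is at most $0.4h\leq0.4$. The first term on the left suffices when $u\geq0.4$, and the second suffices when $u<0.4$.

If $h>\delta^2$, then $\eta\leq0.04\sqrt h$ and $m'\leq\sqrt{2h}/\delta$. The left side is at least $2\sqrt{0.6h}-10\eta\geq1.1\sqrt h$. The right side is at most $5\eta+0.4\sqrt{2h}\leq0.8\sqrt h$. □

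*Proof of Theorem 4.* We compute efficiencies with unit variances. Note that $aV_k(a)=1+ka/(1-a)$ is increasing.

**Bounds on $\kappa_w$.** For $e_0=1-1/(2+2\sqrt k)$, substitution gives $c(e_0)=1-e_0$. The right side of (6) is then at most $Q(0)+z\leq Q(z)$. So $\kappa_w$ exists and is at least $e_0$. For $e=\kappa_w$, it follows that $c=c(e)\geq1-e$, and hence $cQ(0)=ecV_k(c)\geq e+k(1-e)$. At $z=1$, (6) now gives $e/(1-e)\leq1+2\sqrt w$. This proves (7).

For the rest of the proof, write $c=c(e)$ and $\rho=(1-e)/e$. Condition (6) is equivalent to

$$\frac\rho{1+\rho z}\,Q(z)\geq cQ(0)+(1-e)z\qquad\text{for all }z\in[0,1].\tag{9}$$

**Upper bound.** Suppose that some $e\in(1/2,1)$ is guaranteed for infinitely many $M$. We show that (9) holds, taking limits along these $M$. Fix $z\in(0,1]$, let $K=M-w$, and apply Lemma 1 with $d_2=\cdots=d_w=1$ and $T=\{1,1/z\}$. We examine four problems.

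1. Keep only the leaders. By (2), their smallest level $\ell$ satisfies $eV_k(\ell)\leq Q(0)$, so $\ell\geq c$. Their ratios therefore sum to at least $R_0=cV_k(c)=cQ(0)/e$.

2. Give every follower squared gap 1. Let $u$ be the smallest follower level, attained by $x_0$. Then $R\geq Ku/(1-u)$ and $C=(1+\sqrt{M-1})^2$, so (2) gives $u\leq1-e+o(1)$.

3. Leave $x_0$ unchanged and give the other followers squared gap $1/z$. Let $r$ be the smallest of their ratios, attained by $x_1$. Now $\ell\leq u$, $R\geq(K-1)r$, and $C\leq F(M^{-1/2})=(1+o(1))Mz$. So (2) gives $r\leq\rho z+o(1)$.

4. Keep only the leaders and $x_1$, with squared gap $1/z$. Here $C=Q(z)$, so (2) gives
$$e\leq\frac{Q(z)}z\cdot\frac r{(1+r)(R_0+r)}.$$

The last expression is increasing in $r$ on $(0,1]$, since $R_0\geq1$. As $\rho z<1$, we may replace $r$ by $\rho z$ in the limit. This is the inequality in (9), and the case $z=0$ follows by continuity. Thus $e\leq\kappa_w$.

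**Lower bound.** Let $e=\kappa_w$. Given an instance, normalize $d_w=1$ and put $z_x=1/d_x\leq1$ for the followers. Let $a_*$ minimize the strictly convex function

$$V(a)=\frac1a+\sum_{i=2}^w\frac1{d_i-a},\qquad0<a<d_2,$$

and let $b=\min\{c,a_*\}$. Use the ratios

$$r_i=\frac b{d_i-b}\quad(2\leq i\leq w),\qquad r_x=\min\Big\{\rho z_x,\ \frac b{d_x-b}\Big\}\quad(x>w).$$

They satisfy the assumptions of Lemma 2. The leaders' ratios sum to $bV(b)$, and $\ell=\min\{b,\rho/(1+\rho z)\}$, where $z=z_{w+1}$. By (2), we must show that, for all $a\in(0,d_2)$,

$$\ell V(a)+\sum_{x>w}\frac{\ell z_x}{1-az_x}\geq ebV(b)+\sum_{x>w}er_x.\tag{10}$$

We use two facts. First, $er_x\leq\ell z_x$ for every follower. If $\ell\geq1-e$, this follows from $r_x\leq\rho z_x$. Otherwise $\ell=b$, because $\rho/(1+\rho z)\geq1-e$, and then $er_x\leq ebz_x/(1-b)\leq bz_x$.

Second, if $c\leq a<d_2$ and $p\geq p'\geq0$, then

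$$pV(a)-p'V(c)\geq pV_k(a)-p'V_k(c).\tag{11}$$

This holds because $d_i\leq1$ and $d\mapsto p/(d-a)-p'/(d-c)$ is nonincreasing for $d>a$.

Suppose that $\ell=b$. By the first fact, it suffices to show $V(a_*)\geq eV(b)$. This is clear if $b=a_*$. If $b=c<a_*$, then (11) gives $V(a_*)-eV(c)\geq V_k(a_*)-Q(0)\geq0$.

Suppose instead that $\ell=\rho/(1+\rho z)<b$. Apply the first fact to all followers except $w+1$. Then (10) reduces to

$$\ell\Big(V(a)+\frac z{1-az}\Big)\geq ebV(b)+(1-e)z.\tag{12}$$

Taking $z=0$ in (9) shows that $ec\leq1-e$, so $\ell\geq1-e\geq ec\geq eb$. This proves (12) whenever $V(a)\geq V(b)$. If $V(a)<V(b)$, then $b=c<a_*$, and convexity gives $a>c$. By (11) with $p=\ell$ and $p'=ec$, the left side of (12) minus the right side is at least $\ell Q(z)-cQ(0)-(1-e)z$. This is nonnegative by (9). □

### 3.4 A Score for the Leader

CEI assigns the leader a score of zero. Like Peng and Fu (2017), we give the leader an adjusted EI score, but our adjustment uses only the runner-up. Fix $\gamma>1$, keep (5) for all other alternatives, and set

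$$v_{(1)}^n=\Psi\big(\sqrt\gamma\,\sigma_{(1)}^n,\ \theta_{(1)}^n-\theta_{(2)}^n\big).\tag{13}$$

**Proposition 1** Under this rule of order 2, $\mathrm{eff}(\alpha^n)\to C/F(d_2/\gamma)$ almost surely. With $\gamma=2$, it guarantees $1/2$ for every $\lambda$. With $\gamma=4$, it guarantees $3/4$ under a common variance.

*Proof.* For $\Delta\geq0$, the function $\Psi(s,\Delta)$ is positive, at most $s$, strictly increasing in $s$, and decreasing in $\Delta$. Let $A$ be the set of alternatives sampled infinitely often, and suppose that it is not the whole set. The sample means are bounded, so scores outside $A$ stay bounded away from zero.

Consider a large $n$. If the leader is in $A$, all scores in $A$ are close to zero. If the leader is outside $A$, every $y\in A$ has $(\sigma_y^n)^2+(\sigma_{(1)}^n)^2<\gamma(\sigma_{(1)}^n)^2$ and so scores below the leader. In both cases the sample goes outside $A$, a contradiction. Hence all counts diverge and $\theta^n\to\mu$.

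Let $\ell_x^n$ be the levels of $\alpha^n$. Since $f(-t)\sim\phi(t)/t^2$ as $t\to\infty$,

$$-\log v_1^n\sim\frac{N_1^n}{2\lambda_1^2}\cdot\frac{d_2}\gamma,\qquad-\log v_x^n\sim\frac{N_1^n}{2\lambda_1^2}\,\ell_x^n\quad(x\neq1).$$

So $x$ is sampled only when $\ell_x^n\leq d_2/\gamma+o(1)$, and 1 is sampled only when $\ell_x^n\geq d_2/\gamma-o(1)$. The argument of Lemma 2 gives $\ell_x^n\to d_2/\gamma$, and (2) gives the limiting efficiency.

For $\gamma=2$, we have $F(d_2/2)\leq2\big(\lambda_1^2/d_2+\sum_{x\neq1}\lambda_x^2/d_x\big)\leq2C$. For $\gamma=4$, with unit variances and $d_2=1$, we have $F(1/4)\leq\frac43\big(4+\sum_{x\geq3}1/d_x\big)\leq\frac43C$. □

By Theorem 3, no rule of any fixed order improves on the guarantee $1/2$ uniformly over $M$ and $\lambda$.

## 4 NUMERICAL EXAMPLE

We evaluate (2) at several limiting allocations; no simulation is involved. Problem A is the example of Chen and Ryzhov (2017), with $\mu=(0.5,0.4,0.3,0.2,0.1)$ and $\lambda=(1,0.6,0.6,1,1)$. Problem B keeps alternative 1 and replaces the others by 100 nearly identical copies of alternative 2. For KG, the limiting proportions are proportional to $\lambda_x/|\mu_x-\max_{y\neq x}\mu_y|$ (Ryzhov 2016).

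| Procedure | Problem A | Problem B |
|---|---|---|
| Equal allocation | 0.42 | 0.36 |
| KG | 0.72 | 0.50 |
| CEI with (13), $\gamma=2$ | 0.95 | 0.66 |
| mCEI | 1 | 1 |

Problem B shows the source of the loss. With many close competitors, (3) calls for much more sampling of the best alternative relative to each of them. A score that consults only the leaders cannot tell how many such competitors there are.

## 5 CONCLUSION

In normal R&S with known variances and distinct values, the global test in mCEI cannot be replaced by any deterministic score that consults only $w<M$ leaders. We found the best almost sure guarantee exactly for $w=1$. For $w\geq2$, we found its excess over $1/2$ up to a constant factor under worst-case variances, and its exact limit under a common variance.

The constant in Theorem 3 and the values for finite $M$ in Theorem 4 remain open. Our bounds do not apply to rules that read the iteration number or randomize at each step, such as top-two sampling, because the coupling in Lemma 1 fails for them.
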